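# Linear-Time Compact Mappings with Uniform Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Indyk constructed linear maps from $\mathbb R^n$ to $\mathbb R^m$, with $m=O(n/\varepsilon^2)$, that act like a Gaussian matrix on all vectors at once. In particular, they embed $\ell_2^n$ into $\ell_1^m$ with distortion $1+\varepsilon$. For fixed $\varepsilon$ their maps take $O(n\log n)$ time, the cost of a Fast Fourier Transform.

We show that nonlinear maps can replace the factor $\log n$ by the number of bits of precision, with the same dimension. We embed the entire Euclidean grid $\{0,\dots,\Delta\}^n$ into $\ell_1^{O(n/\varepsilon^2)}$ with distortion $1+\varepsilon$ in $n\log\Delta\cdot\mathrm{poly}(1/\varepsilon)$ operations. For real inputs we prove an analogous uniform approximation theorem, which also has a deterministic version of linear dimension. For fixed accuracy and radius, this gives $O(n)$-time Gaussian kernel features and binary embeddings that are valid for all pairs of inputs.

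## 1 Introduction

A Gaussian matrix turns Euclidean distances into averages over coordinates. This underlies embeddings of $\ell_2$ into $\ell_1$ [FLM77, Gor85], random Fourier features [RR07] and binary embeddings [PV14]. Since dense matrices are slow to apply, a long line of work replaces them by matrices built from Fourier or Hadamard transforms [Ind07, LSS13, CN22, DMS24, KN26, MSW26]. In the uniform approximation framework of [CN22], Feng and Indyk showed that this can be done without increasing the dimension.

**Theorem 1.1** ([FI]). *Fix a Lipschitz function $f$. There is a random linear map $\mathcal F:\mathbb R^n\to\mathbb R^m$, $m=O(n/\varepsilon^2)$, such that with constant probability every $x$ in the unit ball satisfies*
$$\Big|\frac1m\sum_{i=1}^m f((\mathcal Fx)_i)-\mathbb E_{g\sim\mathcal N(0,1)}f(\|x\|_2\,g)\Big|\le O(\varepsilon).$$
*Its running time is $O(n\log(n/\varepsilon)/\varepsilon+n\,\mathrm{poly}(\log\log(n)/\varepsilon))$.*

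For fixed $\varepsilon$, the dimension is optimal and the running time exceeds the size of the input and output by a factor $\log n$. That factor has a clear cause. A linear map with this guarantee must spread each basis vector over $\Omega(n)$ coordinates, and doing so by plane rotations takes $\Omega(n\log n)$ steps, by the entropy argument of [Ail13]. Fourier circuits of size $o(n\log n)$ have recently been constructed for some lengths [Ope26], but we know of none of linear size. It is natural to ask whether the applications need such a transform at all.

**Our results.** At bounded precision they do not. We construct nonlinear maps with the following guarantees.

* *Integer vectors* (Theorem 4.1). The grid $\{0,\dots,\Delta\}^n$ embeds into $\ell_1^{O(n/\varepsilon^2)}$ with distortion $1+\varepsilon$ on all pairs, in time $n\log\Delta\cdot\mathrm{poly}(1/\varepsilon)$. For fixed $\varepsilon$ this is a constant number of arithmetic operations per input bit.
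* *Real vectors* (Theorem 5.1). The guarantee of Theorem 1.1 holds for the differences $\mathcal F(x)-\mathcal F(y)$, for all $x,y$ at distance at most 1 in a ball of radius $R$. The dimension is $O(n/\varepsilon^2)$ and the time is $n\log R\cdot\mathrm{poly}(1/\varepsilon)$. With dimension $n\,\mathrm{poly}(1/\varepsilon)$, the construction is deterministic.

For nonlinear maps the guarantee must concern differences, since a one-vector guarantee is met by multiplying $\|x\|_2$ by a fixed Gaussian vector.

| Pairs preserved | Dimension | Time | Reference |
|---|---|---|---|
| all in $\mathbb R^n$ | $n/\varepsilon^2$ | $n^2$ | [FLM77, Gor85] |
| all in $\mathbb R^n$ (deterministic) | $n^{1+o(1)}$ | $n^{1+o(1)}$ | [Ind07] |
| all in $\mathbb R^n$ | $n/\varepsilon^2$ | $n\log n$ | [FI] |
| all in $\{0,\dots,\Delta\}^n$ | $n/\varepsilon^2$ | $n\log\Delta$ | Theorem 4.1 |
| relative distance $\ge1/R$ | $n/\varepsilon^2$ | $n\log R$ | Corollary 6.1 |
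| relative distance $\ge1/R$ (deterministic) | $n\,\mathrm{poly}(1/\varepsilon)$ | $n\log R$ | Corollary 6.1 |

Table 1: Embeddings of $\ell_2^n$ into $\ell_1$ with distortion $1+\varepsilon$. Constants are omitted, and times are for fixed $\varepsilon$.

**Applications.** Kernel features and binary embeddings are already nonlinear and have additive error, so there we lose nothing in the guarantee. We approximate the Gaussian kernel uniformly on a ball of radius $R$ with $O(n\log R/\varepsilon^2)$ features, in time $n\log R\cdot\mathrm{poly}(1/\varepsilon)$. The bound in [FI] is $O(nR^2/\varepsilon^2)$ features and requires a full-length Hadamard transform. We also embed the whole sphere into the Hamming cube in linear time. For $N$ points in the unit ball and fixed accuracy, we compute features in time $O(\mathrm{nnz}(x)+\log N)$.

### 1.1 Our techniques

*Bounded vectors are cheap.* Suppose that no entry of a vector exceeds $Q$ times the root mean square of the entries. We flatten all such vectors by one linear map in time $O(n\log Q)$. It consists of two rounds of short transforms with a shuffle between them. This builds on [Ind07, FI] and on the use of small Euclidean sections inside expanders in [GLW08].

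*Compression modulo $q$.* A difference of two grid points is either bounded in this sense or sparse. We therefore compress the input repeatedly, as in Spielman's codes [Spi96], until the difference becomes dense.

The obstacle is that a cheap linear compression can greatly stretch a vector whose entries collide. We remove it by computing modulo $q$. A block with few nonzero entries is controlled by incoherence. A block with many nonzero *integer* entries already has a large norm, while its image lies in a torus of bounded diameter. Finally, we add up overlapping ranges of scales, as in Assouad's embedding [Ass83].

*Folding the ball.* For real inputs, we treat large entries differently from small ones. A sharp threshold would distort distances, so we move each entry gradually from a "light" to a "heavy" coordinate along a logarithmic spiral, a classical near-isometry [Joh61]. Heavy entries are rare, so we can afford to split each into many smaller copies. Repeating this maps the ball to bounded vectors in $O(n)$ time.

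**Future directions.** We do not obtain a linear-time embedding of all of $\mathbb R^n$ at unlimited precision. A derivative of such a map would be a linear embedding, so that problem seems to need different ideas. Our polynomials in $1/\varepsilon$ also have large degree, and reducing them would be necessary for practical use.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(0,R)$ for the ball of radius $R$, $\mathrm{nnz}(x)$ for the number of nonzero entries, and $g$ for a standard Gaussian variable. Constants $c,C$ and the polynomials $\mathrm{poly}(\cdot)$ are absolute unless arguments are shown. An *isometry* is a norm-preserving linear map.

Time counts arithmetic operations, comparisons, table look-ups and evaluations of elementary functions. The tables describing a map are prepared in advance. We never pack several numbers into one word.

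**Definition 2.1.** A vector $z\in\mathbb R^n$ is *$Q$-bounded* if $\|z\|_\infty\le Q\|z\|/\sqrt n$. A vector $w$ is *$(k,\delta)$-spread* if $w=w'+w''$ with $\|w'\|_\infty\le\|w\|/\sqrt k$ and $\|w''\|\le\delta\|w\|$.

We always take $w'$ to be the truncation of $w$, so that $\|w'\|\le\|w\|$.

**Lemma 2.2** ([FI, Corollary 3.4 and Lemma 3.5], based on [RV08]). *For $d\ge1$ and $\delta\in(0,1/2)$ there is an isometry $L:\mathbb R^d\to\mathbb R^{O(d/\delta^2)}$, computable in time $O(\delta^{-2}d\log(d/\delta))$, such that $\|(Lx)_S\|\le\delta\|x\|$ for all $x$ and all $|S|\le cd/\log^5(d/\delta)$. For large $d$ it can be sampled with failure probability at most $d^{-9}$.*

**Lemma 2.3** (powers of the Gabber–Galil graph [GG81]). *If $a$ is a perfect square and $D$ is a power of 8, there are explicit permutations $\pi_1,\dots,\pi_D$ of $[a]$ such that the operator $P\phi=\frac1D\sum_s\phi\circ\pi_s$ is symmetric and has norm at most $D^{-1/20}$ on mean-zero functions.*

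Let $\mathcal G$ be a bipartite multigraph with left degree $D$. For a distribution $p$ on left vertices, let $\mathcal G(p)$ be the distribution of a random neighbor of a sample from $p$.

* The graph is an *$(\eta,l)$-extractor* if $\mathcal G(p)$ is within $\ell_1$-distance $\eta$ of uniform whenever $\|p\|_\infty\le1/l$.
* It is *$(k,\delta)$-lossless* if every set $S$ of at most $k$ left vertices has at least $(1-\delta)D|S|$ neighbors.

**Lemma 2.4** (see [Zuc97]). *For integers $1\le l\le a$ and $D\ge C\eta^{-2}\log(2a/l)$, a random graph with $a$ left vertices, $l$ right vertices and left degree $D$ is an $(\eta,l)$-extractor with probability at least $1-l/(2a)$.*

The next argument is from [BGI+08].

**Lemma 2.5.** *In a $(k,\delta)$-lossless graph, give positive weights of total $W$ to at most $k$ left vertices. Give each edge leaving them the weight of its left endpoint. These edges can be labeled "first" or "late" so that each right vertex they reach receives exactly one first edge, and the late edges have total weight at most $\delta DW$.*

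*Proof.* Scan the edges in decreasing order of weight, and call an edge first if its right endpoint is new. For $u>0$, let $S_u$ be the set of vertices of weight greater than $u$. At most $\delta D|S_u|$ edges leaving $S_u$ are late. Integrate over $u$. ∎

**Lemma 2.6.** *Let $a_1,\dots,a_m$ be independent copies of a random vector $a\in\mathbb R^N$ with $\mathbb E\,aa^\top=I$. Fix a 1-Lipschitz function $f$ and $z_0\in\mathbb R^N$, and put $f_z(a)=f(\langle a,z_0+z\rangle)-f(\langle a,z_0\rangle)$. Then*
$$\mathbb E\sup_{\|z\|\le\rho}\Big|\frac1m\sum_i f_z(a_i)-\mathbb Ef_z(a)\Big|\le4\rho\sqrt{N/m}.$$

*Proof.* Symmetrization and contraction [LT91, Theorem 4.12] give the bound $\frac{4\rho}m\mathbb E\|\sum_i\pm a_i\|$, with independent random signs. This expectation is at most $\sqrt{mN}$. ∎

We also use the VC inequality [Ver18, Section 8.3]. For a family of sets of VC dimension $d$ and $m$ independent samples, the expected largest difference between empirical and true measure is $O(\sqrt{d/m})$.

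## 3 Spreading Bounded Vectors

This section splits every $Q$-bounded vector into short blocks of nearly equal norm.

**Proposition 3.1.** *For $n\ge1$, $Q\ge2$ and $\varepsilon\in(0,1/2)$ there are linear maps $Y_1,\dots,Y_M:\mathbb R^n\to\mathbb R^b$, with $n\le M\le n\,\mathrm{poly}(1/\varepsilon)$ and $b\le\mathrm{poly}(1/\varepsilon)$, such that for uniform $v\in[M]$:*

*(a) $\mathbb E_v\|Y_vz\|^2=\|z\|^2$ for every $z$;*

*(b) $\mathbb E_v\big|\|Y_vz\|-\|z\|\big|\le\varepsilon\|z\|$ for every $Q$-bounded $z$.*

*All blocks $Y_vz$ can be computed in total time $n\log Q\cdot\mathrm{poly}(1/\varepsilon)$. We can also require either one of the following.*

* *(Local) Each input coordinate affects at most $Q^2\mathrm{poly}(\log(Q)/\varepsilon)$ blocks.*
* *(Explicit) The maps can be constructed deterministically in time $C(Q,\varepsilon)\,\mathrm{poly}(n)$.*

Let $\tau$ be nondecreasing. A *spreading family of cost $\tau$* provides, for each $\delta\in(0,1/2)$, an integer $r\le\mathrm{poly}(1/\delta)$ and isometries $K_d:\mathbb R^d\to\mathbb R^{rd}$ for all $d$. Every $K_dx$ must be $(d,\delta)$-spread and computable in time $d\,\tau(d)\,\mathrm{poly}(1/\delta)$.

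**Lemma 3.2.** *Given such a family, there is an isometry $U:\mathbb R^n\to\mathbb R^{O(r^2n)}$ that sends $Q$-bounded vectors to $(n,3\delta)$-spread vectors. It takes time $n\,\tau(\mathrm{poly}(Q/\delta))\,\mathrm{poly}(1/\delta)$ and uses $K_d$ only for $d\le\mathrm{poly}(Q/\delta)$. We can require either that the rest of $U$ is explicit, or that each input affects at most $Q^2\mathrm{poly}(\log(Q)/\delta)$ outputs.*

*Proof.* Put $\eta=\delta^2/(4r)$. We use a graph with $a$ left vertices, $a'\le a$ right vertices and left degree $D\ge r$. Set $d=\lfloor D/r\rfloor$ and split the zero-padded input into $a$ groups $z_u\in\mathbb R^d$. For a $Q$-bounded unit vector, the distribution $p_u=\|z_u\|^2$ satisfies $p_u\le dQ^2/n$. Each of the following choices makes $\mathcal G(p)$ $\eta$-close to uniform and has $n\le ad\le4n$.

* *Explicit choice.* Let $D$ be the least power of 8 with $2QD^{-1/20}\le\eta$. If $n<d$, simply take $U=K_n$. Otherwise use Lemma 2.3 with $a=a'=\lceil\sqrt{n/d}\rceil^2$. The distance to uniform is at most $\sqrt a\,D^{-1/20}\|p\|\le\eta$.
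* *Local choice.* Let $D=\lceil C\eta^{-2}\log Q\rceil$. If $n<dQ^2$, take $U=K_n$. Otherwise use Lemma 2.4 with $a=\lceil n/d\rceil$ and $a'=l=\lfloor n/(dQ^2)\rfloor$. Here $a/l\le4Q^2$.

The map $U$ has three steps.

1. Write $K_dz_u$, padded with zeros, on the edges leaving $u$.
2. Cut the edges at each right vertex into pieces of size at most $D'=\lceil aD/a'\rceil$, using at most $2a'$ pieces in total. Apply $K_{D'}$ to each padded piece.
3. Output four copies of the result, each multiplied by $1/2$.

After step 1 the vector is $w'+w''$, where $\|w''\|\le\delta$ and $(w'_e)^2\le p_u/d\le2rp_u/D$ for each edge $e$ at $u$. Thus the squared norm of $w'$ at a right vertex $v$ is at most $2r\,\mathcal G(p)_v$.

The vertices with $\mathcal G(p)_v>2/a'$ have total probability at most $2\eta$, so the part of $w'$ at these vertices has norm at most $\delta$. Every other piece of $w'$ has squared norm at most $4r/a'$. Up to a total error $\delta$, step 2 maps these pieces to vectors with entries at most $\sqrt{4r/(a'D')}\le2/\sqrt n$. Step 3 halves this bound, so $Uz$ is $(n,3\delta)$-spread.

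The dimension is at most $8ra'D'=O(r^2n)$, and the time bound follows from $d,D'\le\mathrm{poly}(Q/\delta)$. An input affects at most $4rDD'$ outputs, and $D'\le5Q^2D$ for the local choice. ∎

**Lemma 3.3.** *There is a spreading family of cost $\log(2d)$.*

*Proof.* Let $r=\lceil C\delta^{-3}\rceil$ and let $G$ be an $rd\times d$ Gaussian matrix. By standard singular value bounds and a union bound, with probability $1-O(e^{-d})$ its least singular value is at least $\sqrt{rd}/2$ and all its $d\times d$ submatrices have norm $O(\sqrt{d\log r})$. For $K_d=G(G^\top G)^{-1/2}$, the largest $d$ entries of $K_dx$ then have norm at most $\delta\|x\|$. This gives a family of cost $d$.

Now suppose we have a family of cost $\tau$. By Lemma 2.2, removing the largest entries of $Lx$ changes it by at most $\delta\|x\|$ and leaves a $Q$-bounded vector, with $Q=O(\delta^{-1}\log^{5/2}(d/\delta))$. Hence $ULx$ is $(d,4\delta)$-spread. After rescaling $\delta$, the time per input coordinate is
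$$\big(\log(2d)+\tau(\mathrm{poly}(\log(2d)/\delta))\big)\,\mathrm{poly}(1/\delta).$$
One application lowers the cost from $d$ to $\mathrm{poly}(\log(2d))$. A second lowers it to $\log(2d)$. ∎

*Proof (of Proposition 3.1).* Take $U$ from Lemmas 3.2 and 3.3 with $\delta=\varepsilon/7$, and pad its output dimension $M$ to a perfect square. Let $b$ be the least power of 8 with $b^{-1/20}\sqrt{M/n}\le\delta$. Using Lemma 2.3, put
$$A_vw=\sqrt{M/b}\,(w_{\pi_s(v)})_{s\in[b]},\qquad Y_v=A_vU.$$
Part (a) holds because the $\pi_s$ are permutations.

For (b), let $\|z\|=1$ and write $Uz=w'+w''$ as in Definition 2.1. The function $\phi(v)=M(w'_v)^2$ has mean $\|w'\|^2$ and satisfies $\mathbb E\phi^2\le(M/n)\|w'\|^2$. Since $\|A_vw'\|^2=P\phi(v)$,
$$\mathbb E_v\big|\|A_vw'\|-\|w'\|\big|\le\frac{\mathbb E|P\phi-\mathbb E\phi|}{\|w'\|}\le b^{-1/20}\sqrt{M/n}\le\delta.$$
Restoring $w''$ adds at most $2\|w''\|\le6\delta$.

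Each output of $U$ appears in at most $b$ blocks, which gives the local version. In the explicit version, the remaining choices are the small Hadamard and dense maps. Their sizes depend only on $Q$ and $\varepsilon$, and their defining conditions are finitely many bounds on singular values. They can therefore be found by exhaustive search, using rational $G$. ∎

## 4 Embedding Integer Vectors

**Theorem 4.1.** *For $n\ge1$, $\Delta\ge2$ and $\varepsilon\in(0,1/2)$ there is a map $\mathcal F:\{0,\dots,\Delta\}^n\to\mathbb R^m$ with $m=O(n/\varepsilon^2)$ such that, for all $x,y$,*
$$\|x-y\|_2\le\|\mathcal F(x)-\mathcal F(y)\|_1\le(1+\varepsilon)\|x-y\|_2.$$
*It can be evaluated in time $n\log\Delta\cdot\mathrm{poly}(1/\varepsilon)$.*

It suffices to obtain distortion $1+O(\varepsilon)$ for small $\varepsilon$.

### 4.1 Construction

Let $q=\lceil\Delta/\varepsilon\rceil$. Map $\mathbb Z_q$ to the plane by $\chi(u)=\frac q{2\pi}e^{2\pi iu/q}$, and apply $\chi$ to vectors coordinatewise. Define $\|z\|_*=\|\chi(z)-\chi(0)\|$. Then $\|\chi(x)-\chi(y)\|=\|x-y\|_*$, so $\|\cdot\|_*$ satisfies the triangle inequality. If $\tilde z$ represents $z$ with entries in $[-q/2,q/2]$, then
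$$\tfrac2\pi\|\tilde z\|\le\|z\|_*\le\|\tilde z\|,\qquad \mathrm{nnz}(z)\le3\|z\|_*^2.\tag{1}$$
For grid points, $(1-\varepsilon)\|x-y\|\le\|x-y\|_*\le\|x-y\|$.

The main tool is a restricted isometry over $\mathbb Z_q$.

**Lemma 4.2.** *Let $\delta\in(0,1/2)$, let $B\ge(q/\delta)^C$ be a power of two, and let $N\ge B^2$. There are a linear map $\mathcal C:\mathbb Z_q^N\to\mathbb Z_q^{N'}$ and a number $\Lambda\ge1$ such that:*

*(a) $N'\le N/\sqrt B$ and $N/B\le N'/\Lambda^2\le2N/B$;*

*(b) $\|\mathcal Cz\|_*\le3\Lambda\|z\|_*$ for all $z$;*

*(c) $\big|\|\mathcal Cz\|_*-\Lambda\|z\|_*\big|\le4\delta\Lambda\|z\|_*$ if $\mathrm{nnz}(z)\le N/B^2$.*

*The map takes time $O(\delta^{-2}N\log B)$.*

*Proof.* Choose a random graph with $N$ left vertices, $\lceil N/B\rceil$ right vertices and left degree $d=\lceil8/\delta^2\rceil$. Consider a set of $k=\mu N$ left vertices, with $\mu\le B^{-2}$. The probability that more than $\delta^2dk$ of its edges repeat an endpoint is at most
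$$(edB\mu/\delta^2)^{\delta^2dk}\le\mu^{2k}.$$
There are at most $(e/\mu)^k$ such sets. So the graph is $(N/B^2,\delta^2)$-lossless with probability $1-O(B^{-2})$.

Next, let $E$ consist of $s=O(q^4\log B)$ random rows of the $\pm1$ Hadamard matrix of order $B$. By Hoeffding's inequality, with probability $1-1/B$ all inner products of distinct columns have absolute value at most $s/q^2$. We claim that
$$\|Eu\|_*\le3\sqrt s\,\|u\|_*\qquad\text{for all }u\in\mathbb Z_q^B.\tag{2}$$
If $\mathrm{nnz}(u)\le q^2$, Gershgorin's theorem gives $\|E\tilde u\|\le\sqrt{2s}\|\tilde u\|$, and (1) applies. Otherwise $\|u\|_*\ge2q/\pi$, whereas always $\|Eu\|_*\le\sqrt s\,q/\pi$. This proves (2). Note also that $\|Eu\|_*=\sqrt s\|u\|_*$ if $u$ has at most one nonzero entry.

To compute $\mathcal Cz$, copy each $z_i$ onto the edges leaving $i$. Cut the edges at each right vertex into pieces of size at most $B$, and apply $E$ to each padded piece by a fast Hadamard transform. The number of pieces lies between $dN/B$ and $2dN/B$. With $\Lambda=\sqrt{ds}$, this gives (a), (b) and the running time.

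For (c), apply Lemma 2.5 with weights $\|z_i\|_*^2$. The vector on late edges has norm at most $\delta\sqrt d\|z\|_*$, so its image has norm at most $3\delta\Lambda\|z\|_*$. Each piece contains at most one first edge. Hence the image of the first edges has norm between $(1-\delta)\Lambda\|z\|_*$ and $\Lambda\|z\|_*$. The triangle inequality finishes the proof. ∎

**Stages.** Put $\delta_j=\varepsilon/(j+2)^2$. Let $B_j$ be the least power of two above $(q(j+2))^{C_0}$, for a large constant $C_0$. Start with $x_0=x\bmod q$, $n_0=n$ and $\Lambda_0=1$, and write $\rho_j=\sqrt{n_j}/\Lambda_j$.

While $\rho_j\ge B_j$, which implies $n_j\ge B_j^2$, apply Lemma 4.2 with parameters $\delta_j,B_j,n_j$. This gives $x_{j+1}=\mathcal Cx_j\in\mathbb Z_q^{n_{j+1}}$, and we set $\Lambda_{j+1}=\Lambda\Lambda_j$. Let $J$ be the first index with $\rho_J<B_J$. For $j\ge J$ put $\rho_{j+1}=\rho_j/\sqrt{B_j}$. Then
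$$n_j\le8^{-j}n\quad(j\le J),\qquad B_j^{-1/2}\le\rho_{j+1}/\rho_j\le B_j^{-1/3}\quad(j\ge0).\tag{3}$$
The output of stage $j\le J$ is $X_j(x)=\chi(x_j)/\Lambda_j\in\mathbb R^{2n_j}$.

**Windows.** Let $T=\lceil1/\varepsilon\rceil$. For $h=0,\dots,J+T$, window $h$ reads stage $j(h)=\max(0,h-T)$. It applies the local maps $Y_v^h$ of Proposition 3.1 with
$$Q_h=12qB_h\,\rho_{j(h)}/\rho_h.$$
By (3), $\log Q_h=O(T\log B_h)$. Write $p_h(Z)=\mathbb E_v\|Y^h_vZ\|$, and note that $p_h(Z)\le\|Z\|$.

**Output.** For each stage $j$, sample $m_j=\lceil4^jn_j/\varepsilon^2\rceil$ independent vectors $a_{j,i}=(Y_v^h)^\top\xi$. Here $h$ is a uniform window among those reading stage $j$, $v$ is uniform, and $\xi$ is a standard Gaussian vector. Put $\omega_0=1$ and $\omega_j=1/(T+1)$ for $j\ge1$, and define
$$\mathcal F(x)=\bigoplus_{j=0}^J\frac{\omega_j\sqrt{\pi/2}}{m_j}\big(\langle a_{j,i},X_j(x)\rangle\big)_{i\le m_j}.$$

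By (3), the dimension is $O(n/\varepsilon^2)$. The compression, windows and outputs of stage $j$ take time $n_j(4^j+\mathrm{poly}(j+2)\log q)\,\mathrm{poly}(1/\varepsilon)$. Summing over $j$ gives the claimed running time.

### 4.2 Analysis

Fix grid points $x\ne y$. Put $t=\|x-y\|_*\ge2/\pi$ and $Z_j=X_j(x)-X_j(y)$. From the definition of $\chi$ and (1),
$$\|Z_j\|_\infty\le\frac{q\rho_j}{\sqrt{n_j}},\qquad\|Z_j\|\le q\rho_j,\qquad\mathrm{nnz}(x_j-y_j)\le\frac{3n_j\|Z_j\|^2}{\rho_j^2}.\tag{4}$$
Let $k$ be the least index with $t>\rho_k/(4B_k)$. Since $\rho_J<B_J$, we have $k\le J$.

**Claim 4.3.** *For $j\le k$ we have $\|Z_j\|=(1\pm O(\varepsilon))t$. Moreover, $\sum_{j>k}\|Z_j\|=O(t)$.*

*Proof.* Suppose $j<k$ and $\|Z_j\|\le2t$. Then (4) gives $\mathrm{nnz}(x_j-y_j)\le n_j/B_j^2$, so $\|Z_{j+1}\|=(1\pm4\delta_j)\|Z_j\|$. The first statement follows by induction, since $\sum_j\delta_j\le\varepsilon$.

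For $i\ge1$, Lemma 4.2(b) gives $\|Z_{k+i}\|\le2\cdot3^it$. By (3), (4) and the choice of $k$, we also have $\|Z_{k+i}\|\le4tB_k^{2-i/3}$. Use the first bound for $i\le6$ and the second for $i>6$. ∎

**Claim 4.4.** $\sum_h p_h(Z_{j(h)})=(T+1)t\pm O(t)$.

*Proof.* Write $j=j(h)$. There are three kinds of windows.

*Windows with $k\le h\le k+T$.* Here $j\le k$, so $\|Z_j\|\ge t/2>\rho_h/(8B_h)$. By (4), $Z_j$ is $Q_h$-bounded. Each of these $T+1$ windows therefore contributes $(1\pm O(\varepsilon))t$.

*Windows with $h>k+T$.* These read distinct stages $j>k$. By Claim 4.3, they contribute $O(t)$ in total.

*Windows with $h<k$.* By (4) and locality, the fraction of $v$ with $Y_v^hZ_j\ne0$ is at most
$$12(t/\rho_j)^2Q_h^2\,\mathrm{poly}(\log(Q_h)/\varepsilon)\le(B_h^2t/\rho_h)^2.$$
The inequality holds for large $C_0$, because $q\ge1/\varepsilon$ and $\log Q_h=O(T\log B_h)$. Also $t\le\rho_{k-1}\le\rho_hB_h^{-(k-1-h)/3}$. Cauchy–Schwarz and Proposition 3.1(a) now give
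$$p_h(Z_j)\le2t\min\big(1,B_h^{2-(k-1-h)/3}\big).$$
The sum of these bounds is $O(t)$. ∎

*Proof (of Theorem 4.1).* By Claim 4.4, the expectation of $\|\mathcal F(x)-\mathcal F(y)\|_1$ over the vectors $a_{j,i}$ is
$$\frac1{T+1}\sum_hp_h(Z_{j(h)})=(1\pm O(\varepsilon))t.$$
Each $a_{j,i}$ has identity covariance. Apply Lemma 2.6 with $f=|\cdot|$ and $z_0=0$. The largest sampling error $e_j$ of stage $j$ over unit vectors has expectation $O(2^{-j}\varepsilon)$. Thus $\sum_je_j=O(\varepsilon)$ with probability at least $0.9$.

On this event, the sampling error for every pair is at most $O(\sum_je_j\|Z_j\|)=O(\varepsilon t)$, by Claim 4.3. Since $t=(1\pm\varepsilon)\|x-y\|$, rescaling $\mathcal F$ and $\varepsilon$ completes the proof. ∎

The map can be sampled with constant success probability. Stage $j$ fails with probability $O(1/B_j)$, and the extractor of window $h$ with probability $O(1/Q_h)$. The small Hadamard and dense maps of dimension $d$ fail with probability $O(d^{-9})$. We reuse them across windows and check those of bounded dimension directly.

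## 5 Concentration of Averages for Real Vectors

**Theorem 5.1.** *Let $n\ge1$, $R\ge2$ and $\varepsilon\in(0,1/2)$, and fix a 1-Lipschitz function $f$. There is a random positively homogeneous map $\mathcal F:\mathbb R^n\to\mathbb R^m$, $m=O(n/\varepsilon^2)$, with the following property. With probability at least $0.9$, all $x,y\in\mathcal B(0,R)$ with $\|x-y\|\le1$ satisfy*
$$\Big|\frac1m\sum_{i=1}^mf\big(\mathcal F(x)_i-\mathcal F(y)_i\big)-\mathbb Ef(\|x-y\|\,g)\Big|\le\varepsilon.\tag{5}$$
*It can be evaluated in time $n\log R\cdot\mathrm{poly}(1/\varepsilon)$.*

*There is also a deterministic such map, with $m\le n\,\mathrm{poly}(1/\varepsilon)$ and the same running time, that satisfies (5) for all 1-Lipschitz $f$. It can be constructed in time $C(R,\varepsilon)\,\mathrm{poly}(n)$.*

### 5.1 Construction

We need two nonlinear operations.

**Lemma 5.2.** *Let $\omega$ map $(0,\infty)$ to unit vectors, with $\|\omega(a)-\omega(a')\|\le\kappa|\ln(a/a')|$. Put $S(u)=u\,\omega(|u|)$ and $S(0)=0$, and let $S(x)=\bigoplus_iS(x_i)$. Then $\|S(x)\|=\|x\|$ and*
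$$\big|\|S(x)-S(y)\|-\|x-y\|\big|\le\kappa^2\|x-y\|.$$

*Proof.* For nonzero $u,u'$,
$$\|S(u)-S(u')\|^2-(u-u')^2=uu'\,\|\omega(|u|)-\omega(|u'|)\|^2.$$
Since $\sqrt{aa'}\,|\ln(a/a')|\le|a-a'|$, this is at most $\kappa^2(u-u')^2$ in absolute value. The left side is zero if $uu'=0$. Now sum over coordinates. ∎

Given a $(k,\delta)$-lossless graph of left degree $D$ and a vector $h$ on its left vertices, define $H(h)$ as follows. Each right vertex keeps a neighboring entry of $h$ of largest magnitude, divided by $\sqrt D$, or zero if it has no neighbor. Ties are broken deterministically. Clearly $\|H(h)\|\le\|h\|$. Keeping the maximum of each bucket was used for nonnegative sparse vectors in [SWZ25].

**Lemma 5.3.** *If the union of the supports of $h$ and $h'$ has size at most $k$, then*
$$\big|\|H(h)-H(h')\|-\|h-h'\|\big|\le6\sqrt{\delta(\|h\|^2+\|h'\|^2)}.$$

*Proof.* Apply Lemma 2.5 with weights $h_i^2+h_i'^2$, of total $W$. Let $A$ be the linear map that gives each right vertex the entry on its first edge, divided by $\sqrt D$. Then
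$$0\le\|h-h'\|^2-\|A(h-h')\|^2\le2\delta W.$$
If $H(h)$ and $Ah$ differ at a vertex, then the entry $h_i$ kept there arrived on a late edge, and the difference is at most $2|h_i|/\sqrt D$. Hence $\|H(h)-Ah\|\le2\sqrt{\delta W}$, and likewise for $h'$. Add the three errors. ∎

The following graphs are constructed in Appendix A.

**Lemma 5.4.** *There is a constant $\gamma\in(0,1/10)$ with the following property. For all sufficiently large $t$ and all $N\ge t^2$, one can construct in time $\mathrm{poly}(N)$ an $(N/t,t^{-\gamma})$-lossless graph with $N$ left vertices, at most $Nt^{-\gamma}$ right vertices, and left degree between $t^{2\gamma}$ and $t$.*

**The folding map $\Psi$.** Let $Q$ exceed a sufficiently large constant, and set $\Psi(0)=0$. For $x\ne0$, start with $w=(\sqrt n\,x/\|x\|,0)\in\mathbb R^{2n}$. Put $t_0=\sqrt n$, $t_{j+1}=t_j^{1-\gamma}$ and $s_j=t_j^{1-2\gamma}$. For $j=0,1,\dots$, while $t_j>Q$, perform the following round.

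1. Let $\theta(a)$ be $0$ for $a\le s_j$, be $\pi/2$ for $a\ge t_{j+1}$, and be affine in $\ln a$ in between. Split each $w_i$ into a light part $w_i\cos\theta(|w_i|)$ and a heavy part $h_i=w_i\sin\theta(|w_i|)$.
2. Replace $w_i$ by its light part. Write $H(h)$ into previously unused coordinates, using Lemma 5.4 with $N=2n$ and $t=t_j$.

Finally, set $\Psi(x)=\|x\|\,w/\|w\|$.

The numbers $\log t_j$ decrease geometrically. Hence, summing over the rounds performed,
$$\sum_j(\log t_j)^{-2}=O((\log Q)^{-2}),\qquad\sum_jt_j^{-\gamma/2}=O(Q^{-\gamma/2}).\tag{6}$$
In particular, the $n$ spare coordinates suffice for all rounds.

### 5.2 Analysis

**Proposition 5.5.** *Let $\varepsilon,\eta\in(0,1/2)$ and $\log Q=C(\varepsilon^{-1/2}+\log(1/\eta))$. Then $\Psi$ can be evaluated in time $O(n)$. For all $x,y$ it satisfies $\|\Psi(x)\|=\|x\|$, $\|\Psi(x)\|_\infty\le2Q\|x\|/\sqrt n$, and*
$$\big|\|\Psi(x)-\Psi(y)\|-\|x-y\|\big|\le\varepsilon\|x-y\|+\eta\sqrt{\|x\|\|y\|}.$$

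*Proof.* **Size of the entries.** Before round $j$ we have $\|w\|\le\sqrt n$ and $\|w\|_\infty\le t_j$. Indeed, a round does not increase the norm, its light parts are at most $t_{j+1}$, and its new entries are at most $t_j/t_j^{\gamma}=t_{j+1}$. So at the end $\|w\|_\infty\le Q$.

**Distances.** The heavy vector has at most $n/s_j^2\le n/t_j$ nonzero entries, so Lemma 5.3 applies to any two inputs. Let $d_j$ be the distance between their vectors $w$ before round $j$. Lemma 5.2, with $\kappa_j=\pi/(2\gamma\ln t_j)$, and Lemma 5.3 give
$$|d_{j+1}-d_j|\le\kappa_j^2d_j+9t_j^{-\gamma/2}\sqrt n.$$
Taking $h'=0$ in Lemma 5.3 shows that the round lowers $\|w\|$ by at most $6t_j^{-\gamma/2}\sqrt n$. By (6), the final norm is $(1-O(Q^{-\gamma/2}))\sqrt n$. This gives the bound on $\|\Psi(x)\|_\infty$. Iterating the inequality for $d_j$ gives the distance bound for unit vectors.

For general nonzero $x,y$, with directions $x',y'$, we have
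$$\|\Psi(x)-\Psi(y)\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\|\Psi(x')-\Psi(y')\|^2.$$
The same identity holds without $\Psi$. The error is therefore at most $\sqrt{\|x\|\|y\|}\,(\varepsilon\|x'-y'\|+\eta)$, which implies the claimed bound.

**Running time.** Entries of magnitude at most $s_j$ are unchanged in round $j$. For each round, keep a list of the positions to which a larger value has been written. Compare each initial entry with the thresholds in increasing order, stopping at the first one it does not exceed. This takes time $O(n+\sum_jn/s_j^2)$.

Round $j$ handles at most $t_jn/s_j^2\le nt_j^{-1/2}$ edges. Each value it writes is compared with $O(\log t_j)$ remaining thresholds. The total, including scanning the lists, is $O(n)$. ∎

*Proof (of Theorem 5.1).* It suffices to obtain error $O(\varepsilon)$. Take $\Psi$ with $\eta=\varepsilon/R$. Take the explicit maps $Y_v$ of Proposition 3.1 in dimension $2n$, with boundedness parameter $6QR/\varepsilon$. All blocks $Y_v\Psi(x)$ can be computed in time $n\log R\cdot\mathrm{poly}(1/\varepsilon)$.

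For $x,y\in\mathcal B(0,R)$, the vector $z=\Psi(x)-\Psi(y)$ satisfies $\|z\|_\infty\le4QR/\sqrt n$. If $\|z\|\ge\varepsilon$, Proposition 3.1(b) applies. Otherwise part (a) gives $\mathbb E_v|\|Y_vz\|-\|z\||\le2\varepsilon$. In both cases,
$$\mathbb E_v\big|\|Y_vz\|-\|x-y\|\big|=O\big(\varepsilon(1+\|x-y\|)\big).\tag{7}$$

**The random map.** Sample independent uniform indices $v_i$ and standard Gaussian vectors $\xi_i\in\mathbb R^b$. Define
$$\mathcal F(x)_i=\langle\xi_i,Y_{v_i}\Psi(x)\rangle=\langle a_i,\Psi(x)\rangle,\qquad a_i=Y_{v_i}^\top\xi_i.\tag{8}$$
Given $v_i$, the variable $\langle a_i,z\rangle$ has law $\mathcal N(0,\|Y_{v_i}z\|^2)$. If $\|x-y\|\le1$, then (7) shows that the mean of $f(\langle a_i,z\rangle)$ is within $O(\varepsilon)$ of $\mathbb Ef(\|x-y\|g)$.

Moreover, $\|z\|\le2$ and $a_i\in\mathbb R^{2n}$ has identity covariance. With $m=\lceil n/\varepsilon^2\rceil$, Lemma 2.6 and Markov's inequality bound the sampling error by $O(\varepsilon)$ for all pairs at once.

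**The deterministic map.** Let $G$ be a sample of $O(b/\varepsilon^4)$ Gaussian vectors in $\mathbb R^b$. By the VC inequality and the Gaussian operator norm bound, the following holds with positive probability. For every unit vector $u$, the values $\langle\xi,u\rangle$, $\xi\in G$, have mean square at most 2, and their distribution function is within $\varepsilon^2$ of the Gaussian one.

Integrate the difference of the distribution functions, using Chebyshev's inequality outside $[-1/\varepsilon,1/\varepsilon]$. After scaling, for all $u$ and all 1-Lipschitz $f$,
$$\Big|\frac1{|G|}\sum_{\xi\in G}f(\langle\xi,u\rangle)-\mathbb Ef(\|u\|g)\Big|=O(\varepsilon\|u\|).$$
A rational set with this property can be found in time depending only on $\varepsilon$, by enumerating candidates and checking the integral on a fine net of directions. Output $\langle\xi,Y_v\Psi(x)\rangle$ for all $v\in[M]$ and $\xi\in G$. Together with (7), this gives (5). ∎

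## 6 Applications

### 6.1 $\ell_2$ to $\ell_1$ Embedding

**Corollary 6.1.** *After scaling, each map of Theorem 5.1 with $f=|\cdot|$ satisfies $\|\mathcal F(x)-\mathcal F(y)\|_1=(1\pm O(\varepsilon))\|x-y\|$ for all $x,y\in\mathbb R^n$ with $\|x-y\|\ge\max(\|x\|,\|y\|)/R$. For the random map this holds with probability at least $0.9$.*

*Proof.* By homogeneity we may assume $\|x-y\|=1$, so that $x,y\in\mathcal B(0,R)$. Apply (5) and multiply $\mathcal F$ by $\sqrt{\pi/2}/m$. ∎

### 6.2 Kernel Approximation

**Corollary 6.2.** *For $R\ge2$ there is a random map $\psi$ into dimension $O(n\log R/\varepsilon^2)$, computable in time $n\log R\cdot\mathrm{poly}(1/\varepsilon)$, such that with probability at least $0.9$,*
$$\big|\langle\psi(x),\psi(y)\rangle-e^{-\|x-y\|^2/2}\big|\le\varepsilon\qquad\text{for all }x,y\in\mathcal B(0,R).$$

This number of features matches the bound for dense Gaussian matrices [SS15].

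*Proof.* Use (8) with $m=O(n\log R/\varepsilon^2)$, and put $\psi(x)=m^{-1/2}(\cos\mathcal F(x)_i,\sin\mathcal F(x)_i)_{i\le m}$. The inner product is $\frac1m\sum_i\cos\langle a_i,z\rangle$, whose mean is $\mathbb E_ve^{-\|Y_vz\|^2/2}$. For $\sigma,r\ge0$,
$$|e^{-\sigma^2/2}-e^{-r^2/2}|\le4|\sigma-r|/(1+r).$$
This is trivial if $|\sigma-r|\ge(1+r)/2$, and follows from the mean value theorem otherwise. By (7), the bias is $O(\varepsilon)$.

Cover the ball of radius $2R$ in $\mathbb R^{2n}$ by $(6R)^{2n}$ unit balls. On each, Lemma 2.6 and the variance at the center show that the largest sampling error has expectation $O(\sqrt{n/m})$. Changing one sample changes this error by at most $2/m$. McDiarmid's inequality and a union bound give a uniform error $O(\sqrt{n\log R/m})$. Rescale $\varepsilon$. ∎

### 6.3 Binary Embedding

**Corollary 6.3.** *There is a random map from $\mathcal S^{n-1}$ to $\{\pm1\}^m$, $m=O(n/\varepsilon^2)$, computable in time $n\,\mathrm{poly}(1/\varepsilon)$, with the following property. With probability at least $0.9$, the normalized Hamming distance between the images of every $x,y$ is within $\varepsilon$ of $\angle(x,y)/\pi$. For a fixed set of $N$ points, $m=O(\min(n,\log N)/\varepsilon^2)$ suffices.*

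*Proof.* Take the signs of (8), constructed with $R=2$ and accuracy $c\varepsilon^2$. Let $e_v$ be the sum of the three errors inside (7) for the pairs $(x,0)$, $(y,0)$ and $(x,y)$. Given $v$, the law of cosines shows that the two signs differ with probability $\angle(x,y)/\pi\pm O(\sqrt{e_v})$. The bias is therefore at most $\varepsilon/2$ for small $c$.

The sets $\{a:\operatorname{sign}\langle a,z\rangle\ne\operatorname{sign}\langle a,z'\rangle\}$ in $\mathbb R^{2n}$ have VC dimension $O(n)$, which gives the uniform statement. For a finite set, use Hoeffding's inequality and a union bound. ∎

### 6.4 Sparse Inputs

Dasgupta, Kumar and Sarlós [DKS10] make a fixed number of copies of every coordinate and then hash the copies. Lemma 5.2 lets the number of copies depend on the size of the coordinate.

**Theorem 6.4.** *For every $m$ there is a random map $\mathcal F:\mathcal B(0,1)\to\mathbb R^m$, computable in time $O(\mathrm{nnz}(x))+2^{O(1/\sqrt\varepsilon)}m$, such that for each fixed pair $x,y$ and each 1-Lipschitz $f$, inequality (5) holds with probability at least $1-2e^{-c\varepsilon^2m}$.*

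*Proof.* Let $\rho=2^{\lceil C/\sqrt\varepsilon\rceil}$ and $\tau=c\varepsilon/(\rho\sqrt m)$. Take unit vectors $u_0,u_1,\dots$ with disjoint supports, where $u_j$ has $\rho^{2j}$ equal entries. Put $\omega(a)=u_0$ for $a\le\tau$, and
$$\omega(\tau\rho^{j+\theta})=\cos(\pi\theta/2)\,u_j+\sin(\pi\theta/2)\,u_{j+1}\qquad(0\le\theta\le1).$$
The map $S$ of Lemma 5.2 changes distances in the unit ball by at most $\varepsilon/4$. Its entries are at most $\tau\rho$ in magnitude. A nonzero entry $x_i$ produces one nonzero if $|x_i|\le\tau$, and at most $2\rho^2x_i^2/\tau^2$ otherwise. Hence $\mathrm{nnz}(S(x))\le\mathrm{nnz}(x)+2\rho^2/\tau^2$.

Assign each coordinate of the range of $S$ an independent sign and an independent bucket in $[m]$. Let $\mathcal F(x)$ be $\sqrt m$ times the vector of signed bucket sums of $S(x)$.

Put $z=S(x)-S(y)$. Each coordinate of $\mathcal F(x)-\mathcal F(y)$ is a sum of independent centered variables bounded by $2\sqrt m\,\tau\rho$, with total variance $\|z\|^2$. For such variables $V_j$, the Lipschitz central limit theorem [CGS11, Theorem 3.1] bounds the error in the mean of $f$ by $3\sum_j\mathbb E|V_j|^3/\sum_j\mathbb EV_j^2$. Here this is at most $\varepsilon/4$.

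Finally, changing the sign and bucket of coordinate $j$ changes the average in (5) by at most $2|z_j|/\sqrt m$. Since $\|z\|\le2$, McDiarmid's inequality completes the proof. ∎

Take $f=|\cdot|$ or $f=\cos$, and $m=O(\log N/\varepsilon^2)$. Then all distances, or all Gaussian kernel values, among $N$ points of the unit ball are preserved up to an additive error $O(\varepsilon)$.

## References

[Ail13] N. Ailon. A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. *Chicago J. Theoret. Comput. Sci.*, 2013.

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

[BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[CGS11] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

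[CN22] Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *STOC*, 2022.

[CRT23] I. Cohen, R. Roth, A. Ta-Shma. HDX condensers. *FOCS*, 2023.

[CRVW02] M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. *STOC*, 2002.

[DKS10] A. Dasgupta, R. Kumar, T. Sarlós. A sparse Johnson–Lindenstrauss transform. *STOC*, 2010.

[DMS24] S. Dirksen, S. Mendelson, A. Stollenwerk. Fast metric embedding into the Hamming cube. *SIAM J. Comput.*, 2024.

[FI] Y. Feng, P. Indyk. Fast and compact random mappings with uniform guarantees and applications.

[FLM77] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

[GG81] O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 1981.

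[GLW08] V. Guruswami, J. Lee, A. Wigderson. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. *RANDOM*, 2008.

[Gol24] L. Golowich. New explicit constant-degree lossless expanders. *SODA*, 2024.

[Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

[Ind07] P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. *STOC*, 2007.

[Joh61] F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.

[KN26] A. Korakitis, V. Nakos. Fast quantized Johnson–Lindenstrauss transforms. arXiv:2610.16289, 2026.

[LSS13] Q. Le, T. Sarlós, A. Smola. Fastfood: approximating kernel expansions in loglinear time. *ICML*, 2013.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

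[MSW26] S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

[Ope26] OpenAI. Finite tensor savings and exact Fourier circuits. Preprint, github.com/openai/math, 2026.

[PV14] Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 2014.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[RV08] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[Spi96] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 1996.

[SS15] B. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. *NIPS*, 2015.

[SWZ25] S. Silwal, D. Woodruff, Q. Zhang. Beyond worst-case dimensionality reduction for sparse vectors. *ICLR*, 2025.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

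[Zuc97] D. Zuckerman. Randomness-optimal oblivious sampling. *Random Struct. Algorithms*, 1997.

## A Lossless graphs with polynomially small error

We combine a large spectral expander with a small lossless graph, following [CRVW02, CRT23, Gol24]. The small graph comes from the following result.

**Theorem A.1** ([GUV09]). *Fix $\alpha>0$. For $2\le k\le N$ and $\delta>0$ there is an explicit $(k,\delta)$-lossless graph with $N$ left vertices, left degree $D=O((\log N\log k/\delta)^{1+1/\alpha})$ and at most $D^2k^{1+\alpha}$ right vertices.*

*Proof (of Lemma 5.4).* Let $p$ be the largest power of 8 not exceeding $t$, and put $\lambda=p^{-1/20}$. Index the $p$ permutations of Lemma 2.3 by the field $\mathbb F$ with $p$ elements. Let them act on a set $V$ of size $\lceil\sqrt N/p\rceil^2$.

The left vertices are the triples $(v,c_0,c_1)\in V\times\mathbb F^2$. There are between $N$ and $4N$ of them, and we discard the surplus at the end. Choose $d=\lceil\lambda^{-1/4}\rceil$ elements of $\mathbb F$, called directions. In direction $\beta$, place $(v,c_0,c_1)$ in the cell $\pi_{c_0+\beta c_1}(v)$. Each cell contains exactly one vertex for each pair $(c_0,c_1)$.

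Attach to each cell, in each direction, a separate copy of the graph of Theorem A.1. Use $p^2$ left vertices, $k=\lceil\lambda p^2\rceil$, $\alpha=1/400$ and error $\delta_0=\lambda^{1/5000}$. For large $t$, its degree $D_0$ is at most $\lambda^{-0.1}$ and it has at most $2\lambda^{0.7}p^2$ right vertices. The whole graph has left degree $dD_0\in[\lambda^{-1/4},2\lambda^{-0.35}]$ and at most $16\lambda^{0.45}N$ right vertices.

Let $S$ be a set of at most $N/t$ left vertices. Its density $\mu$ is at most $\lambda^3$. Call a cell *crowded* if it contains more than $\lambda p^2$ elements of $S$. In each direction, the fraction of crowded cells is at most $\mu/\lambda$.

For a uniform left vertex and directions $\beta\ne\beta'$, the values $v$, $c_0+\beta c_1$ and $c_0+\beta'c_1$ are independent and uniform. By Lemma 2.3, both cells are crowded with probability at most
$$(\mu/\lambda)^2+\lambda^2(\mu/\lambda)\le2\lambda\mu.$$
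Thus at most $d^2\lambda|S|\le4\sqrt\lambda\,|S|$ vertices lie in two or more crowded cells.

Every other vertex of $S$ lies in at least $d-1$ uncrowded cells, and the small graph is lossless on each of those cells. So $S$ has at least
$$(1-4\sqrt\lambda)(1-1/d)(1-\delta_0)\,dD_0|S|$$
neighbors. All the claims follow with $\gamma=10^{-6}$. ∎
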